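# A sharp diffusive light cone for local diffusion models

Claude

*Autonomous unpublished manuscript*

## Abstract

Neogi and Iqbal argued from effective field theory that mutual information spreads diffusively early in the reverse process of a convolutional diffusion model. We prove that their law is the optimal speed limit for accurate local denoising, for arbitrary bounded data and without linearisation. Suppose a denoiser of radius $\Delta$ on a $d$-dimensional lattice has polynomially small excess loss. Then, up to logarithms, information travels a distance at most $\Delta+\Delta^{1+d/2}\operatorname{artanh}\sqrt{\bar\alpha}$ by signal level $\bar\alpha$. The usual light-cone argument gives only the power $\Delta^{d+1}$. We construct translation-invariant data that attain our bound up to logarithms. Both results hold for Gaussian and for masked diffusion. In particular, the smallest receptive field that can accurately build dependence across an $L\times L$ image is $L^{1/2+o(1)}$. For a sequence of length $L$ it is $L^{2/3+o(1)}$.

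## 1 Motivation

A convolutional denoiser sees only a window of radius $\Delta$ around each pixel. A diffusion model applies it arbitrarily many times, so the window alone does not determine how far apart two dependent parts of a sample can be.

Neogi and Iqbal (2026) study this question by expanding the score in fields and derivatives. Near pure noise they obtain a heat equation, and correlations of the form $\exp(-r^2/4D\bar\alpha)$. In a two-dimensional example they compute $D\sim\Delta^4$. There the expansion ends at $\bar\alpha\sim\Delta^{-2}$, when correlations have travelled about one window. They expect the final correlation length to be of order $\Delta$ for general data too.

We determine the possible range of information at all noise levels, assuming that local denoising is *accurate*: its loss exceeds that of the unrestricted optimal denoiser by a polynomially small amount.

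1. The profile $\exp(-r^2/D\bar\alpha)$, with $D\asymp\Delta^{d+2}$, is a universal upper bound on mutual information, up to a polynomial prefactor, an exponential far tail and a term measuring the excess loss (Theorem 2). At low noise, $\sqrt{\bar\alpha}$ is replaced by $\operatorname{artanh}\sqrt{\bar\alpha}$.
2. The resulting range is attained up to logarithms (Theorem 4).
3. The expected length $\Delta$ is correct for covariances between pixels (Corollary 3). Information between patches can travel a factor of about $\Delta^{d/2}$ further.

Some hypothesis beyond locality and symmetry is needed, since the radius-one flow $\partial_{\bar\alpha}\phi=D\nabla^2\phi$ allows any $D$. Ours concerns only the training loss, and nothing is assumed about the network's weights.

### 1.1 Previous work

**Local diffusion models.** Kamb and Ganguli (2025) identified the optimal local equivariant score. Building on Sang and Hsieh (2025), Hu et al. (2025) showed that a finite Markov length permits local denoising. They observed that for image data locality fails in a narrow range of noise levels. Zhang et al. (2026) and Liu et al. (2026) relate this failure to semantic speciation, and the former note that a light-cone argument forces it when two-point correlations are long-ranged. Xi (2026) bounds errors in local marginals uniformly in system size, under assumptions on the dynamics.

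For discrete models, Huang, Li and Montanari (2026) ask which distributions a finite window can generate, and answer for a class of Gibbs measures on random graphs. Chen et al. (2026) bound information transfer in terms of the number of sampling rounds. To our knowledge, the relation between window size and range of dependence has not been determined before.

**Light cones and speed limits.** As a function of signal-to-noise time, the optimal local drift has a derivative of size at most one in each of its $O(\Delta^d)$ inputs. The argument of Lieb and Robinson (1972) then gives the ballistic range $\Delta+\Delta^{d+1}\bar\alpha$ for $\bar\alpha\le 1/2$. We replace the number of hops, $\Delta^d\bar\alpha$, by its square root.

The new ingredient is Lemma 1, a spatial relative of the Fisher-information speed limits of Ito and Dechant (2020). To iterate it we use the hierarchy method of Lacker (2021), in the percolation form of Lacker, Yeung and Zhou (2024).

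**Random codes.** Our example uses Shannon's random coding and soft covering (Wyner, 1975; Hayashi, 2006). Each tile in it undergoes a collapse transition like that of Biroli et al. (2024). Growth from a seed is inspired by spatial coupling (Kudekar et al., 2011; Krzakala et al., 2012). One step uses the cluster exchange of van den Berg (1993).

## 2 Theory

### 2.1 Diffusion models and the cost of locality

Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$ with the supremum distance. Write $A^r$ for the set of sites within distance $r$ of $A$. The window of $x$ is $\Omega_x=\{x\}^\Delta$, where $\Delta\ge1$ is an integer and $L>2\Delta$.

We measure time by $\tau\ge0$, with pure noise at $\tau=0$, and put
$$a=\sqrt{\bar\alpha}=\tanh\tau,\qquad \sigma=\sqrt{1-\bar\alpha},\qquad \mathrm{snr}=a^2/\sigma^2 .$$
The data $X$ have an arbitrary law in one of two settings.

* **(G) Gaussian noise.** Here $X\in[-1,1]^\Lambda$ and $\phi=aX+\sigma Z$, with $Z$ independent standard Gaussian noise.
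* **(M) Masking.** Each $X_x$ lies in a finite alphabet. Independently at each site, $\phi_x=X_x$ with probability $\bar\alpha$, and otherwise $\phi_x$ is a mask symbol.

Constants $c,C>0$ depend only on $d$ and the alphabet size. Logarithms are natural.

The exact reverse process has the law of $\phi$ at time $\tau$. In (G) this holds for both its SDE and ODE forms (Song et al., 2021). Our observable is the mutual information between disjoint regions,
$$I_\tau(A,B)=I(\phi_A;\phi_B).$$

Write $\hat X_x^S=\mathbb E[X_x\mid\phi_S]$. The *locality gap* is
$$\gamma_x(\tau)=\begin{cases}\dfrac a{\sigma^2}\,\mathbb E\big(\hat X_x^\Lambda-\hat X_x^{\Omega_x}\big)^2&\text{(G)},\\[2mm] 2a\sigma^2\,I\big(X_x;\phi_{\Lambda\setminus\Omega_x}\mid\phi_{\Omega_x\setminus x}\big)&\text{(M)},\end{cases}
\qquad \epsilon(\tau_1,\tau_2)=\max_x\int_{\tau_1}^{\tau_2}\gamma_x\,d\tau .$$
The standard likelihood-weighted loss at pixel $x$ is $\frac12\int\mathbb E(X_x-f_x)^2\,d\,\mathrm{snr}$ in (G). In (M) it is the cross-entropy of a masked site integrated over $\bar\alpha$. In both cases $\int\gamma_x\,d\tau$ is exactly the excess loss of the best radius-$\Delta$ denoiser over the best unrestricted one. Thus any radius-$\Delta$ network with excess loss at most $\epsilon_0$ at every pixel certifies $\epsilon\le\epsilon_0$.

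### 2.2 A speed limit for one window

Suppose the signal amplitude on $n$ pixels changes by $\delta$ in unit Gaussian noise. The relative entropy between the old and new laws is at most $n\delta^2/2$. The law of a window therefore needs a change of order $n^{-1/2}$ in $\tau$ to change appreciably. We show that information needs about this long to cross the window.

For disjoint $S,S'$,
$$\partial_\tau I_\tau(S,S')=\sum_{x\in S}R_x(S,S')+\sum_{x\in S'}R_x(S',S),\tag{1}$$
where
$$R_x(S,S')=\begin{cases}\dfrac a{\sigma^2}\,\mathbb E\big(\hat X_x^{S\cup S'}-\hat X_x^S\big)^2&\text{(G)},\\[2mm] 2a\sigma^2\,I(X_x;\phi_{S'}\mid\phi_{S\setminus x})&\text{(M)}.\end{cases}$$
In (G), write $I_\tau(S,S')=I(X_S;\phi_S)+I(X_{S'};\phi_{S'})-I(X_{S\cup S'};\phi_{S\cup S'})$ and apply the I-MMSE identity of Guo et al. (2005),
$$\frac{d}{d\,\mathrm{snr}}I(X_S;\phi_S)=\frac12\sum_{x\in S}\mathbb E(X_x-\hat X_x^S)^2 .$$
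In (M), the mutual information is affine in the reveal probability of each $x\in S$, with slope $I(X_x;\phi_{S'}\mid\phi_{S\setminus x})$, and $d\bar\alpha/d\tau=2a\sigma^2$.

Put $n=\Delta^d$ and $\psi(y)=\min\{y^2/n,\,y\}$.

**Lemma 1.** *Let $Q\subset S\subset T$ and $T\cap S'=\emptyset$. Suppose that $\Omega_x\subset T$ for all $x\in Q$, and that $|Q|,|T\setminus S|\le 6^dn$. Then for every $\lambda>0$,*
$$\sum_{x\in Q}R_x(S,S')\le\lambda\big[I_\tau(T,S')-I_\tau(S,S')\big]+Cn(1+\tau)\Big[\sqrt n\,e^{-c\psi(\lambda)}+\sum_{x\in Q}\sqrt{\gamma_x}\Big].$$

The first bracket is the additional information about $S'$ held in $T\setminus S$. Bounding each pixel separately would let $Q$ acquire it at a rate $\lambda$ of order $n$. The lemma allows $\lambda$ of order $\sqrt{n\log n}$, because the whole sum can be expressed through a centred sum of independent noise variables. The proof is in Appendix A.

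### 2.3 Growth of mutual information

**Theorem 2 (diffusive light cone).** *Let $0\le\tau_1<\tau_2$, $u=\tau_2-\tau_1$ and $r\ge8\Delta$. Let $A,B$ be nonempty with $A^r\cap B^r=\emptyset$, and put $N=|A^r|+|B^r|$. In both (G) and (M),*
$$I_{\tau_2}(A,B)\le I_{\tau_1}(A^r,B^r)+CN(1+\tau_2)^2\left[N\exp\left(-c\min\Big\{\frac{r^2}{\Delta^{d+2}u^2},\frac{r}{\Delta(1+u)}\Big\}\right)+\Delta^d\sqrt{\epsilon(\tau_1,\tau_2)}\right].$$

The proof is in Appendix B. The bound does not depend on $L$.

Take $\tau_1=0$ and $\bar\alpha\le1/2$. The first term then vanishes and $u^2\asymp\bar\alpha$. Throughout the ballistic cone $8\Delta\le r\le\Delta^{d+1}\bar\alpha$ we obtain
$$\boxed{\,I(A,B)\le CN^2\left[\exp\Big(-\frac{r^2}{D\bar\alpha}\Big)+\sqrt\epsilon\right],\qquad D=C\Delta^{d+2}.\,}$$
For $d=2$ these are the self-similar variable and the power of $\Delta$ found by Neogi and Iqbal. Here they apply beyond the end of the linear regime.

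The theorem uses locality only between $\tau_1$ and $\tau_2$, so it also applies after a period in which a global denoiser was needed. Information shared at the end of a local period was already shared, at its start, by the $r$-neighbourhoods. If the window varies with time, one applies the theorem on successive intervals and adds the radii.

The result transfers to trained samplers in the usual way. Let $\mathcal K$ be a network's excess loss on $[0,\tau]$, summed over pixels. By Girsanov's theorem in (G), or the chain rule in (M), its continuous-time stochastic sampler has relative-entropy error at most $\mathcal K$. By Pinsker's inequality, its output on $A\cup B$ is within total variation $\sqrt{I_\tau(A,B)/2}+\sqrt{\mathcal K/2}$ of a product law.

### 2.4 Two-point functions

Covariances are already visible close to pure noise, so they have a shorter range.

**Corollary 3.** *In (G), if $r\ge8\Delta$ and $x,y$ are more than $2r$ apart, then*
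$$\operatorname{Cov}(X_x,X_y)^2\le C(\Delta r)^{2d}\Big[e^{-cr/\Delta}+\sqrt{\epsilon(0,\Delta^{-d/2})}\Big].$$

*Proof.* Let $p$ be the joint density of $(\phi_x,\phi_y)$ and $q$ the product of its marginals. Cauchy–Schwarz and bounded fourth moments give
$$a^4\operatorname{Cov}(X_x,X_y)^2=\operatorname{Cov}(\phi_x,\phi_y)^2\le C\|\sqrt p-\sqrt q\|_2^2\le CI_\tau(\{x\},\{y\}).$$
Apply Theorem 2 with $\tau_1=0$ and $\tau_2=\Delta^{-d/2}$. ∎

## 3 An example that attains the bound

### 3.1 A crystal of codewords

**Theorem 4 (sharpness).** *Fix $b>0$ and let $\Delta$ be sufficiently large. Let $\tau\ge\Delta^{-d/2}(\log\Delta)^{d+3}$, with $\tau\le\log\Delta$ in (G) and $\tau\le1$ in (M). There is a translation-invariant data law, binary in (M), on a torus of side*
$$L\asymp\frac{\Delta^{1+d/2}\,\tau}{(\log\Delta)^{2+d/2}}$$
*such that $\epsilon(0,\log\Delta)\le\Delta^{-b}$, while every pair of disjoint windows satisfies*
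$$I_\tau(\Omega_y,\Omega_{y'})\ge\tfrac13\log\Delta .$$

Set
$$\ell=\Big\lfloor\frac\Delta{4\log\Delta}\Big\rfloor,\quad m=\ell^d,\quad h=\frac{\log\Delta}{\sqrt m},\quad s_k=2kh,\quad K=\Big\lfloor\frac\tau{2h}\Big\rfloor-1,\quad L=(2K+1)\ell .$$
Then $s_{K+1}\le\tau$ and $L/\Delta\to\infty$. A *cube* is a set $Q_z=z+\{0,\dots,\ell-1\}^d$.

Choose a set $\omega$ of *seeds* by including each site independently with probability $L^{-d}$. Define *tiles* of generations $0,\dots,K$ recursively.

* The candidates of generation $0$ are the cubes $Q_z$ with $z\in\omega$.
* For $k\ge1$, consider the cubes $Q_{z+\ell e}$, where $e\in\{-1,0,1\}^d$ and $Q_z$ is a tile of generation $k-1$. Those meeting no earlier tile are the candidates of generation $k$.
* A candidate becomes a tile if it meets no different candidate of its own generation.

The tiles are disjoint. If there is exactly one seed, they form a periodic tiling of the whole torus.

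Each tile of generation $k$ is filled with an independent, uniformly chosen word from a codebook $\mathcal C_k$. All other pixels are independent with law $\nu$, which is uniform on $[-1,1]$ in (G) and on $\{-1,1\}$ in (M). This defines a translation-invariant law $P$.

We choose $\mathcal C_k$ so that its words look like independent pixels until time $s_k$, and can be recognised from time $s_{k+1}$ on. By the time a tile begins to matter to the denoiser, its parent is visible within the same window. The crystal thus advances one tile per time $2h$ with almost no excess loss. Eventually all windows share its position modulo $\ell$. Appendix C proves these statements.

### 3.2 The receptive field needed for global structure

**Corollary 5.** *Let $L$ be large. Suppose $\epsilon(0,1)\le L^{-5d}$ and two regions at distance at least $L/4$ satisfy $I_1(A,B)\ge1$. Then*
$$\Delta\ge c\,(L^2/\log L)^{1/(d+2)} .$$
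*Conversely, for arbitrarily large $L$ there are translation-invariant data satisfying these hypotheses with $\Delta\le L^{2/(d+2)}(\log L)^2$.*

*Proof.* We may assume $L\ge72\Delta$. Apply Theorem 2 on $[0,1]$ with $r=L/9$. Since $N\le L^d$, the loss term tends to zero. Hence $\min\{L^2/\Delta^{d+2},L/\Delta\}\le C\log L$, which gives the lower bound. The converse is Theorem 4 with $\tau=1$ and $b$ large. ∎

## 4 Conclusion

The diffusive law suggested by effective field theory is, up to logarithms, the exact limit on how far accurate local denoising can carry information. Data with substantial dependence beyond this range force a non-negligible locality gap. Within it, a global choice such as the position of a crystal can be made by purely local denoising, without long-range covariances.

We have not determined the logarithmic factors or the best dependence on $\epsilon$. Our results also do not describe samplers with a large locality gap, such as the score machine that turns two constant images into patch mosaics.

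## Appendix A: Proof of the speed limit

Put $W=T\setminus S$ and $J=I_\tau(T,S')-I_\tau(S,S')$. In each setting we construct random variables $\kappa\ge0$ and $H$ such that
$$\mathbb E\kappa=J,\qquad\|\kappa\|_2\le Cn(1+\tau),\qquad\mathbb P(H>y)\le e^{-c\psi(y)}\quad(y>0),\tag{2}$$
and
$$\sum_{x\in Q}R_x(S,S')\le\mathbb E[\kappa H]+Cn(1+\tau)\sum_{x\in Q}\sqrt{\gamma_x}.\tag{3}$$
These imply Lemma 1. Since $\kappa\ge0$,
$$\mathbb E[\kappa H]\le\lambda J+\|\kappa\|_2\,\|(H-\lambda)_+\|_2 .$$
Integrating the tail in (2), with $\psi(\lambda+y)\ge\frac12(\psi(\lambda)+\psi(y))$, gives $\|(H-\lambda)_+\|_2\le C\sqrt n\,e^{-c\psi(\lambda)}$.

The left side of the lemma vanishes at $\tau=0$, so assume $\tau>0$.

### A.1 Masking

Let $\mathcal R$ be the revealed set. For each value of $\mathcal R$ define
$$\kappa(\mathcal R)=I(X_{\mathcal R\cap W};X_{\mathcal R\cap S'}\mid X_{\mathcal R\cap S}),\qquad H=\frac2a\sum_{x\in Q}\big(\bar\alpha-\mathbf 1_{x\in\mathcal R}\big).$$
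Then $0\le\kappa\le Cn$ and $\mathbb E\kappa=J$. The binomial lower-tail bound gives $\mathbb P(H>y)\le e^{-y^2/(8|Q|)}$. This proves (2).

Differentiate $J=\mathbb E\kappa$ in $\tau$, letting only the reveal probabilities in $Q$ move. The logarithmic derivative of the law of $\mathcal R$ is $-H$, so
$$\sum_{x\in Q}\big[R_x(T,S')-R_x(S,S')\big]=-\mathbb E[\kappa H].$$
Since $\Omega_x\subset T$ and conditioning reduces entropy, $R_x(T,S')\le\gamma_x$. Also $\gamma_x\le C\sqrt{\gamma_x}$, because $\gamma_x$ is bounded. This proves (3).

### A.2 Gaussian noise

Let $V=aZ-\sigma X$, so that $X=a\phi-\sigma V$ and $Z=\sigma\phi+aV$. For $U\subset\Lambda$, let $p_U$ be the density of $\phi_U$ and let $v_x^U=\mathbb E[V_x\mid\phi_U]$. Write $\partial_x=\partial/\partial\phi_x$. For $x\in U$,
$$-\sigma\,\partial_x\log p_U=\mathbb E[Z_x\mid\phi_U]=\sigma\phi_x+av_x^U.\tag{4}$$
Define
$$\jmath=\log\frac{p_{T\cup S'}\,p_S}{p_T\,p_{S\cup S'}},\qquad\kappa=\mathbb E[\jmath\mid\phi_T],\qquad H=\sum_{x\in Q}(Z_xV_x-a).$$

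**Proof of (2).** The variable $\kappa$ is the relative entropy between the conditional laws of $\phi_{S'}$ given $\phi_T$ and given $\phi_S$. It is therefore nonnegative with mean $J$.

Given $X$, the summands $a(Z_x^2-1)-\sigma X_xZ_x$ of $H$ are independent, centred and uniformly subexponential. Bernstein's inequality gives the tail bound.

For the moment bound, write $\jmath=\Xi_S-\Xi_{S\cup S'}$, where
$$\Xi_U=-\log\big[(2\pi\sigma^2)^{|W|/2}\,p(\phi_W\mid\phi_U)\big].$$
For $U$ disjoint from $W$, the conditional density is a mixture of Gaussians of variance $\sigma^2$. Hence $\Xi_U\ge0$. Cauchy–Schwarz with the weight $e^{-\|y\|_1}$ gives
$$\mathbb Ee^{\Xi_U/2}=(2\pi\sigma^2)^{-|W|/4}\,\mathbb E\!\int p(y\mid\phi_U)^{1/2}dy\le(2\pi\sigma^2)^{-|W|/4}\big(2^{|W|}\,\mathbb Ee^{\|\phi_W\|_1}\big)^{1/2}\le(C/\sigma)^{|W|/2}.$$
Since $1/\sigma\le e^\tau$, Markov's inequality yields
$$\|\kappa\|_2\le\|\jmath\|_4\le Cn(1+\tau).\tag{5}$$

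**Proof of (3).** Fix $x\in Q$ and put
$$w=v_x^T,\qquad\delta=v_x^{S\cup S'}-v_x^S,\qquad\eta=v_x^{T\cup S'}-v_x^T.$$
Then $R_x(S,S')=a\,\mathbb E\delta^2$. The inclusions $\Omega_x\subset T\subset T\cup S'\subset\Lambda$ give $a\,\mathbb E\eta^2\le\gamma_x$.

We compute $\sigma\mathbb E[w\,\partial_x\jmath]$ in two ways. First, (4) gives $\sigma\partial_x\jmath=a(\delta-\eta)$. Orthogonality of conditional expectations gives $\mathbb E[w\eta]=0$ and $\mathbb E[(w+\eta)\delta]=\mathbb E[V_x\delta]=\mathbb E\delta^2$. Therefore
$$\sigma\mathbb E[w\,\partial_x\jmath]=a\,\mathbb E\delta^2-a\,\mathbb E[\eta\delta].\tag{6}$$

Second, Gaussian integration by parts in $Z_x$ gives, for smooth $f(\phi)$,
$$\sigma\mathbb E[V_x\partial_xf]=\mathbb E[(Z_xV_x-a)f],\qquad\sigma\mathbb E[w\,\partial_xf]=\mathbb E[(Z_xw-\sigma\partial_xw)f].\tag{7}$$
Boundedness of $X$ makes $w$ and $\jmath$ smooth and Lipschitz, so $f=\jmath$ is allowed. For test functions of $\phi_T$ alone, the two left sides of (7) agree. Hence
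$$H_x:=\mathbb E[Z_xV_x-a\mid\phi_T]=w\,\mathbb E[Z_x\mid\phi_T]-\sigma\partial_xw .$$
Now take $f=\jmath$ in the second identity of (7). By (4), $\mathbb E[Z_x\mid\phi_{T\cup S'}]=\mathbb E[Z_x\mid\phi_T]+a\eta$, so
$$\sigma\mathbb E[w\,\partial_x\jmath]=\mathbb E[\jmath H_x]+a\,\mathbb E[\jmath w\eta].$$
Comparing with (6) gives the exact identity
$$R_x(S,S')=\mathbb E[\jmath H_x]+a\,\mathbb E\big[\eta(\delta+\jmath w)\big].$$
Since $\sum_{x\in Q}H_x=\mathbb E[H\mid\phi_T]$, the first terms sum to $\mathbb E[\kappa H]$. By (5), the last term is at most
$$\sqrt{\gamma_x}\,\big(\|\delta\|_2+\|\jmath\|_4\|V_x\|_4\big)\le Cn(1+\tau)\sqrt{\gamma_x}.$$
This proves (3). ∎

## Appendix B: Proof of the light cone

Partition each coordinate circle into intervals of length in $[\Delta,2\Delta)$, and call their products *blocks*. For a union of blocks $S$, let $S^+$ be the union of all blocks at distance at most one from $S$. For a block $Q$, the set $Q^+$ consists of at most $3^d$ blocks and contains $\Omega_x$ for every $x\in Q$.

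Let $S_0,S_0'$ be the unions of the blocks meeting $A$ and $B$ respectively. Put $S_j=S_{j-1}^+$ and $S_j'=(S_{j-1}')^+$, and choose
$$k=\Big\lceil\frac r{4\Delta}\Big\rceil,\qquad\lambda=\frac k{3^de^2u}.$$
Since $r\ge8\Delta$, we have $2\Delta(k+1)\le r$. Thus $S_k\subset A^r$ and $S_k'\subset B^r$.

Consider the following auxiliary Markov chain $(S(t),S'(t))$, started at $(S_0,S_0')$. Each block has an independent Poisson clock of rate $\lambda$. When the clock of $Q\subset S$ rings, $S$ is replaced by $S\cup Q^+$, and likewise for $S'$. Let $\mathcal L$ be the generator. Stop at the first time $\zeta$ when $S\not\subset S_{k-1}$ or $S'\not\subset S'_{k-1}$. Up to and including $\zeta$, the two sets lie in $A^r$ and $B^r$.

For any state before $\zeta$, apply Lemma 1 to each block $Q\subset S$ with $T=S\cup Q^+$, and symmetrically to the blocks of $S'$. There are at most $N/n$ blocks in all, so (1) gives
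$$\partial_\tau I_\tau\le\mathcal LI_\tau+\mathcal E(\tau),\qquad\mathcal E(\tau)=C(1+\tau)\Big[N\sqrt n\,e^{-c\psi(\lambda)}+n\sum_{x\in A^r\cup B^r}\sqrt{\gamma_x(\tau)}\Big].$$
Apply Dynkin's formula to $I_{\tau_2-t}(S(t),S'(t))$ up to time $\zeta\wedge u$. Mutual information increases with both sets. Also, for $\tau\le\tau_2$,
$$I_\tau(A^r,B^r)\le I(X_{A^r};\phi_{A^r})\le CN(1+\tau_2).$$
It follows that
$$I_{\tau_2}(A,B)\le I_{\tau_1}(A^r,B^r)+CN(1+\tau_2)\,\mathbb P(\zeta\le u)+\int_{\tau_1}^{\tau_2}\mathcal E(\tau)\,d\tau.\tag{8}$$

If $\zeta\le u$, there is a path of $k$ distinct adjacent blocks, starting in $S_0\cup S_0'$, whose clocks ring in order by time $u$. Hence
$$\mathbb P(\zeta\le u)\le N\frac{(3^d\lambda u)^k}{k!}\le Ne^{-k}.$$
Finally, $\int\sqrt{\gamma_x}\,d\tau\le\sqrt{u\,\epsilon(\tau_1,\tau_2)}$, $\sqrt n\le N$, and
$$\min\{k,\psi(\lambda)\}\ge c\min\Big\{\frac{r^2}{\Delta^{d+2}u^2},\frac r{\Delta(1+u)}\Big\}.$$
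Substitution in (8) proves Theorem 2. ∎

## Appendix C: Analysis of the crystal

Call a quantity *negligible* if it is $O(\Delta^{-b})$ for every $b$, uniformly in the other parameters. We use $s\in[0,\log\Delta]$ for the running noise level. In this range $L$, $K$, $1/h$ and $1/\sigma$ are bounded by powers of $\Delta$. An observation at any earlier level can be simulated by adding noise independently at each pixel.

### C.1 One pixel

For a single pixel with prior $\nu$, let
$$\imath_s(w,y)=\log\frac{p_s(y\mid w)}{p_s(y)},\qquad\mathcal I(s)=\mathbb E\,\imath_s(X,\phi).$$
Note that $\int e^{\imath_s(w,y)}\nu(dw)=1$. For $s\le\tau$ and $|\theta|\le c$, we claim that
$$\mathcal I'(s)\ge c\tanh s,\qquad\log\mathbb Ee^{\theta(\imath_s(X,\phi)-\mathcal I(s))}\le C\theta^2\tanh^2s.\tag{9}$$

In (M), $\imath_s(X,\phi)$ is $\log2$ times a Bernoulli variable of mean $\tanh^2s$. Both claims follow because $s\le1$.

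In (G), the Gaussian maximum-entropy bound gives $\mathcal I(s)\le\log\cosh s$ and
$$\mathrm{mmse}\ge\frac{4e^{-2\mathcal I(s)}}{2\pi e}\ge\frac c{\cosh^2s}.$$
The I-MMSE identity then gives the first claim. For the second, put $\rho=\sinh s$, so that
$$\imath_s(X,\phi)=-\frac{Z^2}2-\log\int e^{-(Z+\rho(X-w))^2/2}\,\nu(dw).$$
If $\rho\le1$, then $|\imath_s|\le2\rho|Z|+2\rho^2$. If $\rho\ge1$, the integral lies between $e^{-(|Z|+1)^2/2}/(2\rho)$ and $\sqrt{2\pi}/(2\rho)$, so $|\imath_s-\log\rho|\le C(1+Z^2)$. In both cases the centred variable has subexponential norm at most $C\tanh s$. This proves (9).

Let $\Sigma_s$ be a sum of $m$ independent copies of $\imath_s(X,\phi)$. Suppose $2h\le s\le\tau$ and $g\ge cmh\tanh s$. Taking $\theta=c'h/\tanh s$ in (9), with $c'$ a sufficiently small constant, gives
$$\mathbb E\exp\big(\pm\theta(\Sigma_s-m\mathcal I(s))-\theta g\big)\le e^{-c''mh^2}=e^{-c''\log^2\Delta}.\tag{10}$$
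This is negligible, and $c'h\le\theta\le1$.

### C.2 The codebooks

**Lemma 6.** *There are codebooks $\mathcal C_0,\dots,\mathcal C_K$ with the following properties.*

*(i) For $k\ge1$ and $s\le s_k$, the law of a noisy uniform word of $\mathcal C_k$ has negligible relative entropy with respect to the noisy version of $\nu^{\otimes m}$.*

*(ii) For $s\ge s_{k+1}$ and each cube $Q$, a randomised test based on $\phi_Q$ decides whether $Q$ is a tile of generation $k$, with negligible error under $P$.*

*Proof.* Let $\mathcal C_k$ consist of $M_k=\lceil e^{m\mathcal I(s_k+h)}\rceil$ independent words with law $\nu^{\otimes m}$. By adding noise, it suffices to prove (i) at $s=s_k$ and (ii) at $s=s_{k+1}$. This leaves polynomially many nonnegative quantities, so it suffices to show that each has negligible expectation over the codebooks.

For (i), the likelihood ratio is $M_k^{-1}\sum_{w\in\mathcal C_k}\prod_xe^{\imath_s(w_x,\phi_x)}$. Apply Jensen's inequality to the words that were not transmitted, and then use $\log(1+y)\le y^\theta/\theta$. The expected relative entropy is at most
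$$\mathbb E\log\big(1+e^{\Sigma_s}/M_k\big)\le\theta^{-1}\,\mathbb Ee^{\theta(\Sigma_s-\log M_k)}.$$
By (9), $\log M_k-m\mathcal I(s)\ge cmh\tanh s$. The bound is therefore negligible by (10).

For (ii), put $\Gamma=m\mathcal I(s-h/2)$. Accept $Q=Q_z$ if some $w\in\mathcal C_k$ satisfies
$$\sum_{x\in Q}\imath_s(w_{x-z},\phi_x)\ge\Gamma.\tag{11}$$
A true tile is rejected with probability at most $\mathbb P(\Sigma_s<\Gamma)$, which is negligible by (9) and (10).

To bound false acceptance, condition on the seeds and on the index of the word in each tile. Two tiles of the same generation share an index with probability at most $L^{2d}/M_0$. This is negligible because $\log M_0\ge cmh^2$. Otherwise, after averaging over the codebooks, all pixels of $X$ are independent with law $\nu$.

Suppose $Q$ is not a tile of generation $k$. We claim that for each word of $\mathcal C_k$, the exponential of the sum in (11) has mean one. This is clear for an unused word. A used word occupies $Q+v$ for some $v\ne0$, and the exponential is
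$$\prod_{x\in Q}e^{\imath_s(X_{x+v},\phi_x)}.$$
Since $\ell<L/2$, the cube $Q$ contains no complete orbit of translation by $v$. Every nonempty subset $Q'\subset Q$ therefore contains an $x$ with $x+v\notin Q'$. In the product over $Q'$, the variable $X_{x+v}$ occurs in only one factor and is independent of all the other variables present. Integrating it removes that factor. Repeating proves the claim.

By Markov's inequality and a union bound, the remaining false-acceptance probability is at most $M_ke^{-\Gamma}\le2e^{-cmh^2}$, which is negligible. ∎

Fix such codebooks from now on.

### C.3 Removing the hidden generations

Let $P_k$ be the law obtained by filling only generations $0,\dots,k$ with codewords, and all other pixels independently from $\nu$. Let $\hat X^{(k)}$ be its posterior mean given all of $\phi$. *Stage $k$* is the interval $[s_k,s_{k+1}]$ for $k<K$, and $[s_K,\log\Delta]$ for $k=K$. Note that $P_K=P$.

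Tiles are independent given $\omega$. By Lemma 6(i), throughout stage $k$ the law of $(\omega,\phi)$ under $P$ has negligible relative entropy with respect to its law under $P_k$. Their total variation distance is then also negligible.

For two data laws $P,P'$, with posterior means $\hat X,\hat X'$ and noisy laws $P^s,P'^s$, we have
$$\int_0^{\tanh^2s}\mathbb E_P\|\hat X-\hat X'\|^2\,d\bar\alpha\le2\,\mathrm{KL}(P^s\|P'^s).\tag{12}$$
In (G), the mismatched estimation formula of Verdú (2010) states that equality holds if $d\bar\alpha$ is replaced by the larger measure $d\,\mathrm{snr}$. In (M), the derivative of the relative entropy in $\bar\alpha$ is
$$\sum_x\mathbb E_P\,\mathrm{KL}\big(P(X_x\mid\phi_{\Lambda\setminus x})\,\|\,P'(X_x\mid\phi_{\Lambda\setminus x})\big),$$
and (12) follows from Pinsker's inequality.

The next subsection proves the following statement.

**Lemma 7.** *At every level in stage $k$ there is a possibly randomised function $f\in[-1,1]$ of $\phi_{\Omega_x}$ for which $\mathbb E_{P_k}(\hat X_x^{(k)}-f)^2$ is negligible.*

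Since conditional expectation is the best local approximation,
$$\mathbb E_P(\hat X_x^\Lambda-\hat X_x^{\Omega_x})^2\le2\,\mathbb E_P(\hat X_x^\Lambda-\hat X_x^{(k)})^2+2\,\mathbb E_P(\hat X_x^{(k)}-f)^2 .$$
The first term has negligible integral over stage $k$ by (12). The second is negligible by Lemma 7 and the total variation bound. Summing over stages shows that
$$\beta=\int_{0\le s\le\log\Delta}\mathbb E_P(\hat X_x^\Lambda-\hat X_x^{\Omega_x})^2\,d\bar\alpha$$
is negligible.

In (G), $\epsilon(0,\log\Delta)\le\Delta^4\beta$, since $d\,\mathrm{snr}=\sigma^{-4}d\bar\alpha$. In (M), binary entropy is Hölder continuous with exponent $1/2$, and $x$ is masked with probability at least $\Delta^{-2}$. Jensen's inequality then gives $\epsilon(0,\log\Delta)\le C(\Delta^2\beta)^{1/4}$. This proves the accuracy claim of Theorem 4.

### C.4 Proof of Lemma 7

Work under $P_k$ and put $F=\mathbb E[X_x\mid\omega,\phi]$. To compute $F$ from $\phi_{\Omega_x}$, it suffices to know which tile of generation at most $k$ contains $x$, if any, and its generation.

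**Stages $k\ge1$.** By the growth rule, this is determined by the tiles of generations below $k$ lying within distance $3\ell$ of $x$. Lemma 6(ii) recovers all of these from $\phi_{\Omega_x}$ with negligible error under $P$, and hence under $P_k$. So some local $f$ equals $F$ except with negligible probability. Since $\hat X_x^{(k)}=\mathbb E[F\mid\phi]$, Jensen's inequality completes this case.

**Stage $0$.** Here the seeds need not be recognisable. Let $U=\{x\}^{\Delta-2\ell}$ and
$$G=\mathbb E[X_x\mid\omega\setminus U,\phi].$$
The posterior of $\omega$ is proportional to its prior times one likelihood ratio for each isolated seed cube. The tiles not contained in $\Omega_x$ are determined by $\omega\setminus U$, so their factors cancel on conditioning. Thus $G$ depends only on $(\omega\setminus U,\phi_{\Omega_x})$, and
$$G=\mathbb E[F\mid\omega\setminus U,\phi_{\Omega_x}].$$

Take $f=\mathbb E[G\mid\phi_{\Omega_x}]$. Let $\omega,\omega'$ be conditionally independent samples of the seeds given $\phi_{\Omega_x}$, with associated values $F,G$ and $F',G'$. Then
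$$\mathbb E(\hat X_x^{(0)}-f)^2\le\mathbb E(G-f)^2=\tfrac12\mathbb E(G-G')^2=\tfrac12\mathbb E\big[(G-G')(F-F')\big].\tag{13}$$

Join two points of $\omega\cup\omega'$ when their cubes meet. At most one component has a cube containing $x$. Exchange $\omega$ and $\omega'$ on that component, if it exists. This map preserves $\omega\cup\omega'$ and is an involution. It preserves the product of the two posterior weights, because both the prior and the likelihood factor over components. It also exchanges $F$ and $F'$.

If $|\omega\cup\omega'|\le2\log\Delta$, the component lies within distance $2\ell\log\Delta\le\Delta/2$ of $x$, and so inside $U$. The exchange then fixes $G$ and $G'$. This event therefore contributes zero to the last expectation in (13).

Each of $\omega,\omega'$ has the prior law, and $\mathbb P(|\omega|\ge j)\le1/j!$. The complementary event consequently has negligible probability, and (13) is negligible. ∎

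### C.5 Information shared by distant windows

At time $\tau\ge s_{K+1}$, apply the tests of Lemma 6(ii) to all cubes containing $y$. If exactly one cube $Q_z$ is accepted, put $\chi_y=z\bmod\ell$. Otherwise put $\chi_y=*$. This uses only $\phi_{\Omega_y}$ and private randomness.

Let $E$ be the event $\chi_y=\chi_{y'}\ne*$. There is exactly one seed with probability at least $1/e$, and then all tiles have the same residue. Hence
$$\mathbb P(E)\ge1/e-o(1).$$

By translation invariance and disjointness of the tiles, a given cube is a tile with probability at most $1/m$. Each residue corresponds to exactly one cube containing $y$, so $\chi_y$ takes each value other than $*$ with probability at most $2/m$. Under the product of the two marginals, $E$ therefore has probability at most $2/m$.

Data processing applied to the indicator of $E$ now gives
$$I_\tau(\Omega_y,\Omega_{y'})\ge\big(1/e-o(1)\big)\log(m/2)-\log2\ge\tfrac13\log\Delta$$
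for large $\Delta$. This completes the proof of Theorem 4. ∎
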